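# Beating the Sphere-Packing Exponent of Quantum Channels via a Ladder of Coherent Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Liu proved that the regularized Petz–Rényi information gives an achievable error exponent for entanglement-assisted communication over any quantum channel. This exponent has been expected to be exact above the critical rate. We show that it is not. For every $\eta>0$, we construct a finite-dimensional channel and an interval of rates above its critical rate on which codes with *no assistance* attain at least $2-\eta$ times the regularized entanglement-assisted sphere-packing exponent. For these channels and rates, even entanglement-assisted codes attain at most $2+\eta$ times that exponent. With non-signaling assistance and one extra noiseless bit, other channels of the same family exceed it by an arbitrarily large factor, again on an interval above the critical rate.

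Our main tool is a ladder of erasure channels in which an erasure on one level interferes with a correct transmission on the next. Using the interference exposes the code to rare but very damaging events. The Rényi information charges for the damage, whereas the error probability counts only how often it occurs.

## 1. Introduction

For a classical memoryless channel, one function of the Rényi order governs the best exponential decay of the decoding error at high rates. Gallager's random coding bound [Gal65] and the sphere-packing bound of Shannon, Gallager and Berlekamp [SGB67] are both Legendre transforms of it, and they agree above a critical rate. The same is true for classical-quantum channels, with the Petz–Rényi information in place of Gallager's function. The converse is due to Dalai [Dal13]. Achievability is due to Burnashev and Holevo [BH98] for pure states, and to Renes [Ren25] and Li and Yang [LY25] in general.

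Cheng and Liu [CL25] proved a one-shot form of the random coding bound and extended it to fully quantum channels. For a channel $\mathscr N_{\mathsf A\to\mathsf B}$ and $\alpha\in(0,1)$, let

$$
I_\alpha(\mathscr N):=\sup_{\theta_{\mathsf{RA}}}\inf_{\sigma_{\mathsf B}}D_\alpha\big(\mathscr N(\theta_{\mathsf{RA}})\,\|\,\theta_{\mathsf R}\otimes\sigma_{\mathsf B}\big),
\qquad
I_\alpha^{\rm reg}(\mathscr N):=\sup_n\tfrac1nI_\alpha(\mathscr N^{\otimes n}),
$$

where $D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\operatorname{Tr}[\rho^\alpha\sigma^{1-\alpha}]$. Put $E_0(s):=s\,I^{\rm reg}_{1/(1+s)}(\mathscr N)$ and $E_0(0):=0$. The regularized *random-coding* and *sphere-packing* exponents are

$$
E_{\rm r}(R):=\sup_{0\le s\le1}\{E_0(s)-sR\},
\qquad
E_{\rm sp}(R):=\sup_{s\ge0}\{E_0(s)-sR\}.
\tag{1}
$$

We say that $R$ is *above the critical rate* if $\sup_{s\ge s_0}\{E_0(s)-sR\}<E_{\rm r}(R)$ for some $s_0<1$. In that case $E_{\rm r}(R)=E_{\rm sp}(R)$.

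Write $E_{\rm UA}$, $E_{\rm EA}$ and $E_{\rm NS}$ for the optimal error exponents with no assistance, with entanglement assistance, and with activated non-signaling assistance. Cheng and Liu showed that $E_{\rm EA}\ge E_{\rm r}$ [CL25, §7], and they list the converse as open [CL25, Table 3]. Cheng and Berta record the following as the generally anticipated answer.

> **Conjecture 1** ([CB26]). For every finite-dimensional quantum channel and every rate $R$ above the critical rate, $E_{\rm EA}(R)=E_{\rm r}(R)$.

The conjecture matters for two reasons.

- **(I)** It would make the exponent of [CL25] final at high rates, so that only the prefactor could be improved.
- **(II)** It would let one approach the optimal exponent in the way one approaches a capacity, by treating a long but fixed block of channel uses as one letter.

Later work has been consistent with it. The prefactor has been sharpened [CL26]. Cheng and Berta showed that $I_\alpha$ can be strictly superadditive, so the regularization in (1) is needed, and they report that the conjecture holds for covariant channels [CB26]. Oufkir, Tomamichel and Berta showed that activated non-signaling assistance attains $E_{\rm sp}$ [OTB26]. To our knowledge, no code was known to exceed $E_{\rm sp}$ on any channel.

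A counterexample faces two obstacles.

- **(i)** One must bound $I_\alpha(\mathscr N^{\otimes n})$ from above for all $n$ and all entangled inputs, although the quantity is not additive in general.
- **(ii)** The code cannot be analyzed by applying the one-shot bounds of [CL25] at a single order, since every exponent obtained in that way is already included in (1).

We overcome both and disprove Conjecture 1.

**Theorem 1.1.** *Let $\lambda\in(0,\frac12]$ and $\eta\in(0,1)$. There are a finite-dimensional quantum channel and an interval $\mathcal I$ of positive length such that every $R\in\mathcal I$ is above the critical rate, $0<E_{\rm r}(R)=E_{\rm sp}(R)<\infty$, and*

$$
\frac{1-\eta}{1-\lambda}\,E_{\rm sp}(R)\ \le\ E_{\rm UA}(R)\ \le\ E_{\rm EA}(R)\ \le\ \frac{1+\eta}{1-\lambda}\,E_{\rm sp}(R).
$$

The choice $\lambda=\frac12$ gives a factor of two. Stronger assistance gives more.

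**Theorem 1.2.** *For every $\Gamma>1$, there are a finite-dimensional quantum channel and an interval of rates of positive length above its critical rate on which $0<\Gamma\,E_{\rm sp}(R)\le E_{\rm NS}(R)$.*

Classical-quantum inputs are among the states $\theta_{\mathsf{RA}}$, so the regularized Rényi–Holevo quantity is at most $I_\alpha^{\rm reg}$. Theorem 1.1 therefore also refutes the corresponding sphere-packing bound for unassisted communication. Table 1 lists the consequences for the four quantum-channel coding problems whose converses are left open in [CL25, Table 3].

| Task | Known achievable exponent | Attained here |
|---|---|---|
| Unassisted classical communication | at most $E_{\rm r}(R)$ [CL25, §6] | $(2-\eta)E_{\rm sp}(R)$ |
| Entanglement-assisted classical communication | $E_{\rm r}(R)$ [CL25, §7] | $(2-\eta)E_{\rm sp}(R)$ |
| Entanglement-assisted quantum communication at rate $R/2$ | $E_{\rm r}(R)$ [CL25, §8] | $(2-\eta)E_{\rm sp}(R)$ |
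| Activated non-signaling communication | $E_{\rm sp}(R)$ [OTB26] | any multiple of $E_{\rm sp}(R)$ |

*Table 1. The last column refers to the channels and rate intervals of Theorems 1.1 and 1.2, and to Remark 4.2 for the third row.*

The construction builds on two earlier ideas. Coherent outputs can be more reliable than their dephased versions; this underlies the gap for universal codes found in [WHMC26]. A register in a superposition of many levels can hide a shift from the environment, as in coherent state exchange [LTW13]. What we add is a hierarchy of levels whose benefit is visible to the error probability and almost invisible to the Rényi information.

Section 2 defines the channels and bounds their Rényi information. Section 3 constructs the code. Section 4 proves a converse for these channels and completes the proof of Theorem 1.1. Section 5 proves Theorem 1.2, and Section 6 concludes.

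### 1.1. Notation

Logarithms are to base two, and boldface letters denote strings of length $n$. If $\varepsilon_n$ is the infimum of the average error probability for sending $M=\lceil2^{nR}\rceil$ messages over $\mathscr N^{\otimes n}$, the error exponent is $\liminf_n-\frac1n\log\varepsilon_n$. Our converse also holds with $\limsup$.

We use the following known facts.

- **(F1)** For $\alpha\in(0,1)$, $D_\alpha$ does not increase under quantum channels [Pet86].
- **(F2)** If $\Pi_1,\dots,\Pi_v$ are mutually orthogonal projections with sum $\Pi$, then $\Pi X\Pi\le v\sum_i\Pi_iX\Pi_i$ for all $X\ge0$. This is the pinching inequality [Hay02].
- **(F3)** Let $x\mapsto|\psi_x\rangle$ be a pure-state channel, and draw $M$ codewords independently from a distribution with average output $\tau$. For every $s\in[0,1]$, the expected minimum error probability is at most $2(M-1)^s\operatorname{Tr}[\tau^{1+s}]$ [BH98]. This is also the pure-state case of [CL25, §3].

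## 2. Ladder Channels and Their Rényi Information

### 2.1. The channels

Fix $\lambda\in(0,1)$ and integers $K\ge1$, $r\ge3$ and $N\ge1/\lambda$. For $j=0,\dots,K$, put

$$
\ell_j:=Nr^j,\qquad p_j:=2^{-\lambda\ell_j}\le\tfrac12,\qquad W(1|j):=p_j,\qquad W(0|j):=1-p_j.
$$

Throughout the paper we abbreviate

$$
\ell:=\ell_K,\qquad c:=\log(4K+4)\ge3,\qquad \mu:=\frac\lambda{1-\lambda},\qquad s_0:=\frac{r\lambda}{r-1-\lambda},\qquad \Delta:=\ell-R.
$$

Note that $s_0>\lambda$ and that $s_0\to\lambda$ as $r\to\infty$.

For $x\in\{0,1\}^\ell$, let $x^{(j,0)}:=x$, and let $x^{(j,1)}$ be $x$ with its first $\ell_j$ bits replaced by an erasure symbol.

**Definition 2.1** (Ladder channel). The input $\mathsf A$ has an orthonormal basis $|j,x\rangle$, with *level* $j\in\{0,\dots,K\}$ and *data* $x\in\{0,1\}^\ell$. The channel is $\mathscr N(\cdot)=\operatorname{Tr}_{\mathsf E}[V\cdot V^\dagger]$, where

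$$
V|j,x\rangle:=\sum_{t\in\{0,1\}}\sqrt{W(t|j)}\;\big|j+t,\,x^{(j,t)}\big\rangle_{\mathsf B}\otimes|j+t,\,x\rangle_{\mathsf E}.
\tag{2}
$$

Kets with distinct labels are orthonormal, and $\mathsf B$ is spanned by the kets that appear in (2).

The terms with $t=0$ and $t=1$ are orthogonal on $\mathsf B$. For fixed $t$, different inputs are orthogonal on $\mathsf E$. Hence $V$ is an isometry.

On a single level, $\mathscr N$ is a classical channel that erases $\ell_j$ bits with probability $p_j$. The environment, however, cannot tell an erasure on level $j$ from a correct transmission on level $j+1$.

The output splits into $2K+2=2^{c-1}$ orthogonal sectors. We let $\Pi_{j,t}$ project onto the span of the vectors $|j+t,x^{(j,t)}\rangle$. For $n$ uses, put

$$
W(\mathbf t|\mathbf j):=\prod_iW(t_i|j_i),\qquad
\Pi_{\mathbf j,\mathbf t}:=\bigotimes_i\Pi_{j_i,t_i},\qquad
L(\mathbf j,\mathbf t):=\sum_it_i\ell_{j_i},
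$$

and define $\mathbf x^{(\mathbf j,\mathbf t)}$ letter by letter. Thus $L$ counts the erased bits, and

$$
\operatorname{Tr}\Pi_{\mathbf j,\mathbf t}=2^{n\ell-L(\mathbf j,\mathbf t)},
\qquad
2^{-n-\lambda L(\mathbf j,\mathbf t)}\le W(\mathbf t|\mathbf j)\le2^{-\lambda L(\mathbf j,\mathbf t)}.
\tag{3}
$$

For a distribution $P$ on $\{0,\dots,K\}^n$, the law of the *recorded levels* $\mathbf m=\mathbf j+\mathbf t$ is

$$
\bar P(\mathbf m):=\sum_{\mathbf j+\mathbf t=\mathbf m}P(\mathbf j)W(\mathbf t|\mathbf j).
$$

This sum has at most $2^n$ terms.

### 2.2. The regularized Rényi information

The next result shows that, as far as the Rényi information is concerned, the ladder is hardly better than its lowest level.

**Proposition 2.2.** *For every ladder channel,*

$$
\begin{aligned}
E_0(\lambda)&\ge\lambda\ell-1, &&&&\text{(a)}\\
E_0(s)&\le s(\ell+c) &&\text{for all } s\ge0, &&\text{(b)}\\
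E_0(s)&\le s\ell-(s-\lambda)N+(1+2s)c &&\text{for all } s\ge s_0. &&\text{(c)}
\end{aligned}
$$

*Proof.* For (a), take level $0$ and uniform data, with a classical copy of the data in $\mathsf R$. Gallager's function of the resulting erasure channel is

$$
-\log\big[(1-p_0)2^{-s\ell}+p_02^{-s(\ell-N)}\big].
$$

At $s=\lambda$ it equals $\lambda\ell-\log(2-p_0)\ge\lambda\ell-1$.

For (b) and (c), fix $n$ and $s>0$, let $\alpha=1/(1+s)$, and put

$$
\sigma:=2^{1-c}\sum_{j,t}\frac{\Pi_{j,t}}{\operatorname{Tr}\Pi_{j,t}},
\qquad
Q(\theta):=\operatorname{Tr}\Big[\mathscr N^{\otimes n}(\theta)^\alpha\,(\theta_{\mathsf R}\otimes\sigma^{\otimes n})^{1-\alpha}\Big].
$$

Since $sI_\alpha(\mathscr N^{\otimes n})\le\sup_\theta\{-\frac1\alpha\log Q(\theta)\}$, it suffices to bound $Q(\theta)$ from below for all $\theta_{\mathsf{RA}^n}$.

**Step 1: Reducing to a distribution on levels.** We use the standard symmetrization argument for covariant channels; see, e.g., [LKDW18]. Consider three kinds of unitaries $U$ on $\mathsf A$:

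- the shifts $x\mapsto x\oplus a$;
- the signs $(-1)^{b\cdot x}$;
- the powers of the level phase $\zeta^j$, where $\zeta=\mathrm e^{2\pi\mathrm i/(K+1)}$.

Each satisfies $VU=(U_{\mathsf B}\otimes U_{\mathsf E})V$ with unitaries $U_{\mathsf B}$ and $U_{\mathsf E}$. For a shift, $U_{\mathsf B}$ shifts the unerased bits. For a sign, $U_{\mathsf B}=\mathbf 1$. For the level phase, $U_{\mathsf B}=\sum_{j,t}\zeta^j\Pi_{j,t}$. In all cases $U_{\mathsf B}$ commutes with $\sigma$.

Apply a uniformly random unitary of each kind to each of the $n$ inputs, independently, and store the choices in a classical part of the reference system. By covariance, this leaves $Q$ unchanged. The input marginal becomes $\sum_{\mathbf j}P(\mathbf j)|\mathbf j\rangle\langle\mathbf j|\otimes2^{-n\ell}\mathbf 1$ for some distribution $P$.

Every extension of this marginal can be obtained, by a channel on $\mathsf R$, from the purification

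$$
|\theta^P\rangle:=2^{-n\ell/2}\sum_{\mathbf j,\mathbf x}\sqrt{P(\mathbf j)}\,|\mathbf j,\mathbf x\rangle_{\mathsf R}|\mathbf j,\mathbf x\rangle_{\mathsf A^n}.
$$

Hence $Q(\theta)\ge Q(\theta^P)$ by (F1).

**Step 2: Evaluating the trace.** By (2), $\mathscr N^{\otimes n}(\theta^P)=\sum_{\mathbf m,\mathbf x}|\chi_{\mathbf m,\mathbf x}\rangle\langle\chi_{\mathbf m,\mathbf x}|$, where

$$
|\chi_{\mathbf m,\mathbf x}\rangle=2^{-n\ell/2}\sum_{\mathbf j+\mathbf t=\mathbf m}\sqrt{P(\mathbf j)W(\mathbf t|\mathbf j)}\;|\mathbf j,\mathbf x\rangle_{\mathsf R}\big|\mathbf m,\mathbf x^{(\mathbf j,\mathbf t)}\big\rangle_{\mathsf B^n}.
$$

These vectors are mutually orthogonal and have squared norm $2^{-n\ell}\bar P(\mathbf m)$. The summand indexed by $(\mathbf j,\mathbf t)$ is an eigenvector of $\theta^P_{\mathsf R}\otimes\sigma^{\otimes n}$ with eigenvalue $P(\mathbf j)\,2^{L(\mathbf j,\mathbf t)-2n\ell-n(c-1)}$. Therefore

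$$
Q(\theta^P)=2^{-n(1-\alpha)(\ell+c-1)}\;\mathbb E\big[Y^{1-\alpha}\big],
\qquad
Y:=\frac{P(\mathbf j)\,2^{L(\mathbf j,\mathbf t)}}{\bar P(\mathbf j+\mathbf t)},
\tag{4}
$$

where $(\mathbf j,\mathbf t)$ has law $P(\mathbf j)W(\mathbf t|\mathbf j)$.

We have $\mathbb E[1/Y]\le\sum_{\mathbf t}\sum_{\mathbf j}\bar P(\mathbf j+\mathbf t)\le2^n$. Jensen's inequality for the convex function $u\mapsto u^{-(1-\alpha)}$ gives $\mathbb E[Y^{1-\alpha}]\ge2^{-n(1-\alpha)}$. Inserting this in (4) proves (b).

**Step 3: Finding an erasure that the next level does not hide.** Put

$$
g_j:=\prod_{k<j}p_k^{-1},\qquad g(\mathbf j):=\prod_ig_{j_i},\qquad p(\mathbf j):=\prod_ip_{j_i}.
$$

Let $\mathbf j$ maximize $P(\mathbf j)g(\mathbf j)$. Since $g\ge1$,

$$
P(\mathbf j)g(\mathbf j)\ge(K+1)^{-n}\ge2^{-nc}.
\tag{5}
$$

Let $\mathbf m=\mathbf j+(1,\dots,1)$, and suppose that $\mathbf j'+\mathbf t'=\mathbf m$. At each position, $(j_i',t_i')$ equals $(j_i,1)$ or $(j_i+1,0)$. In both cases $W(t_i'|j_i')/g_{j_i'}\le p_{j_i}/g_{j_i}$, because $1/g_{j+1}=p_j/g_j$. By the choice of $\mathbf j$,

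$$
P(\mathbf j')W(\mathbf t'|\mathbf j')
=P(\mathbf j')g(\mathbf j')\cdot\frac{W(\mathbf t'|\mathbf j')}{g(\mathbf j')}
\le P(\mathbf j)\,p(\mathbf j).
$$

Hence $\bar P(\mathbf m)\le2^nP(\mathbf j)p(\mathbf j)$. Keeping only the term $(\mathbf j,(1,\dots,1))$ in (4), we obtain

$$
Q(\theta^P)\ge2^{-n(1-\alpha)(\ell+c)}\;P(\mathbf j)\,p(\mathbf j)^\alpha\;2^{(1-\alpha)\sum_i\ell_{j_i}}.
$$

Now use (5) and $\log g_j=\lambda(\ell_j-N)/(r-1)$. This gives

$$
-\frac1\alpha\log Q(\theta^P)
\le n\big[s\ell+(1+2s)c\big]
-\sum_{i=1}^n\left[(s-\lambda)N+(\ell_{j_i}-N)\Big(s-\lambda-\frac{(1+s)\lambda}{r-1}\Big)\right].
$$

The last parenthesis is nonnegative exactly when $s\ge s_0$, and $\ell_{j_i}\ge N$. This proves (c). ∎

**Corollary 2.3.** *Suppose that $s_0<1$, $(s_0-\lambda)N\ge6c$ and $0\le\Delta\le N/3$. Then $R$ is above the critical rate, and*

$$
\lambda\Delta-1\le E_{\rm r}(R)=E_{\rm sp}(R)\le s_0(\Delta+c).
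$$

*Proof.* Part (a) gives $E_{\rm r}(R)\ge\lambda\Delta-1$. The hypotheses imply $N\ge6c$, so $N-\Delta-2c>0$. For $s\ge s_0$, part (c) then gives

$$
\begin{aligned}
E_0(s)-sR
&\le\lambda N+c-s_0(N-\Delta-2c)\\
&=\lambda\Delta-(s_0-\lambda)(N-\Delta)+(1+2s_0)c\\
&\le\lambda\Delta-c.
\end{aligned}
$$

Since $c>1$, the rate is above the critical rate, and only $s<s_0$ contributes to (1). Part (b) bounds these terms by $s_0(\Delta+c)$. ∎

## 3. Unassisted Classical Communication

In this section we construct a code whose exponent has slope close to $\mu=\lambda/(1-\lambda)$, compared with the slope $\lambda$ found in Corollary 2.3.

**Theorem 3.1.** *For every ladder channel with $\lambda\le\frac12$ and every rate $0<R<\ell$,*

$$
E_{\rm UA}(R)\ge(1-\lambda^K)\,\mu\Delta-c-2\mu.
$$

The encoding below is defined for all $\lambda\in(0,1)$, and we will use it again in Section 5. Put

$$
\phi_k:=\mu\Delta\,(\lambda^{K-k}-\lambda^K),\qquad w_k:=2^{-n\phi_k}\qquad(k=0,\dots,K).
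$$

Then $0=\phi_0\le\dots\le\phi_K=(1-\lambda^K)\mu\Delta$. Since $(1+\mu)\lambda=\mu$, we also have

$$
(1+\mu)\phi_{k-1}-\mu\phi_k=-\lambda^K\mu\Delta\qquad(1\le k\le K).
\tag{6}
$$

We weight a string of levels according to its highest entry:

$$
P(\mathbf j):=\frac{w_{\max\mathbf j}}Z,\qquad
Z:=\sum_{\mathbf j}w_{\max\mathbf j}\ge1,\qquad
|\Xi\rangle:=\sum_{\mathbf j}\sqrt{P(\mathbf j)}\,|\mathbf j\rangle.
$$

A codeword is $|\Xi\rangle\otimes|\mathbf x\rangle$, where the data string $\mathbf x$ is chosen uniformly at random. The level registers are in the same state for every message. By (2), the output is $\sum_{\mathbf m}\bar P(\mathbf m)|\psi_{\mathbf m,\mathbf x}\rangle\langle\psi_{\mathbf m,\mathbf x}|$, with unit vectors

$$
|\psi_{\mathbf m,\mathbf x}\rangle:=\sum_{\mathbf j+\mathbf t=\mathbf m}\sqrt{\frac{P(\mathbf j)W(\mathbf t|\mathbf j)}{\bar P(\mathbf m)}}\;\big|\mathbf m,\mathbf x^{(\mathbf j,\mathbf t)}\big\rangle.
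$$

Bob can read $\mathbf m$ without disturbing this state, and the law of $\mathbf m$ does not depend on $\mathbf x$. Given $\mathbf m$, he faces a pure-state channel with average output

$$
\tau_{\mathbf m}:=\mathbb E_{\mathbf x}|\psi_{\mathbf m,\mathbf x}\rangle\langle\psi_{\mathbf m,\mathbf x}|.
$$

> Bob chooses the Rényi order after seeing $\mathbf m$. He uses $s=\mu$ if no recorded level exceeds $K$, and he gives up otherwise. The outcomes on which he gives up are rare, but they can erase almost all the data. They would spoil any bound that uses the order $s=\mu$ for all outcomes.

**Lemma 3.2.** *For every $\lambda\in(0,1)$ and $0<R<\ell$,*

$$
\sum_{\max\mathbf m=K+1}\bar P(\mathbf m)\le2^{-n(\phi_K-c)},
\qquad
2^{n\mu R}\sum_{\max\mathbf m\le K}\bar P(\mathbf m)\operatorname{Tr}\big[\tau_{\mathbf m}^{1+\mu}\big]\le2^{-n(\phi_K-c-2\mu)}.
$$

*Proof.* The event $\max\mathbf m=K+1$ requires $\max\mathbf j=K$, which has probability at most $(K+1)^nw_K$. This proves the first bound.

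Now let $k:=\max\mathbf m\le K$. The string $\mathbf x^{(\mathbf j,\mathbf t)}$ is uniform on the basis of its sector, so (F2) gives

$$
\tau_{\mathbf m}\le2^n\sum_{\mathbf j+\mathbf t=\mathbf m}\frac{P(\mathbf j)W(\mathbf t|\mathbf j)}{\bar P(\mathbf m)}\,\frac{\Pi_{\mathbf j,\mathbf t}}{\operatorname{Tr}\Pi_{\mathbf j,\mathbf t}}.
$$

The map $X\mapsto\operatorname{Tr}X^{1+\mu}$ is monotone on positive operators, and the sectors are orthogonal. Hence

$$
\bar P(\mathbf m)\operatorname{Tr}\big[\tau_{\mathbf m}^{1+\mu}\big]
\le2^{n(1+\mu)}\sum_{\mathbf j+\mathbf t=\mathbf m}
\frac{P(\mathbf j)^{1+\mu}}{\bar P(\mathbf m)^\mu}\cdot
\frac{W(\mathbf t|\mathbf j)^{1+\mu}}{(\operatorname{Tr}\Pi_{\mathbf j,\mathbf t})^\mu}.
\tag{7}
$$

By (3) and $(1+\mu)\lambda=\mu$, the second fraction is at most $2^{-n\mu\ell}$.

For the first fraction, note that $\mathbf m$ is itself a valid string of input levels. The term without erasures therefore gives $\bar P(\mathbf m)\ge2^{-n}w_k/Z$. If $k\ge1$, every $\mathbf j$ in the sum has $\max\mathbf j\ge k-1$, so $P(\mathbf j)\le w_{k-1}/Z$. Using $Z\ge1$ and (6),

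$$
\frac{P(\mathbf j)^{1+\mu}}{\bar P(\mathbf m)^\mu}
\le2^{n\mu}\,\frac{w_{k-1}^{1+\mu}}{w_k^\mu}
=2^{n\mu+n\lambda^K\mu\Delta}.
$$

If $k=0$, then $\mathbf j=\mathbf m$ and the fraction is at most $2^{n\mu}$, so the same bound holds.

There are $2^{n(c-1)}$ pairs $(\mathbf j,\mathbf t)$ in total. Summing (7) over $\mathbf m$ and multiplying by $2^{n\mu R}$ gives at most

$$
2^{n(c+2\mu)}\,2^{-n\mu\Delta+n\lambda^K\mu\Delta}=2^{-n(\phi_K-c-2\mu)}.
$$

This proves the second bound. ∎

*Proof of Theorem 3.1.* Draw the $M=\lceil2^{nR}\rceil$ data strings independently. Bob reads $\mathbf m$ and then applies the optimal measurement for the corresponding pure states.

Since $\lambda\le\frac12$, we have $\mu\le1$. For $\max\mathbf m\le K$, we bound the conditional error by (F3) with $s=\mu$, using $M-1\le2^{nR}$. For the other outcomes, we bound it by one. By Lemma 3.2, the expected error is at most $3\cdot2^{-n(\phi_K-c-2\mu)}$, and some codebook does at least this well. ∎

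**Remark 3.3.** The entanglement in the codewords is simple. With $w_{K+1}:=0$,

$$
|\Xi\rangle\propto\sum_{k=0}^K\big(\sqrt{w_k}-\sqrt{w_{k+1}}\big)\big(|0\rangle+\dots+|k\rangle\big)^{\otimes n}.
$$

This is a superposition of $K+1$ product states, whatever the blocklength.

## 4. Entanglement-Assisted Communication

We next show that entanglement assistance cannot improve substantially on the code of Section 3.

**Theorem 4.1.** *For every ladder channel and every rate $0<R<\ell$ with $\Delta+2c\le(1-\lambda)N$,*

$$
E_{\rm EA}(R)\le\mu(\Delta+2c)+1.
$$

*Proof.* We follow the hypothesis-testing approach to converses [MW14], with a projection chosen for this channel.

Consider any entanglement-assisted code. For message $a$, let $\theta^a_{\mathsf{RA}^n}$ be the state after encoding, where $\mathsf R$ is Bob's share of the entanglement. Its marginal $\omega_{\mathsf R}$ does not depend on $a$. Let $\rho^a:=\mathscr N^{\otimes n}(\theta^a)$, let $\{\Lambda_a\}$ be the decoder, and let $\varepsilon$ be the average error probability.

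Put $d:=(\Delta+2c)/(1-\lambda)\le N$. For each $\mathbf j$, erasing positions one at a time yields a pattern $\mathbf t(\mathbf j)$ with

$$
nd\le L(\mathbf j,\mathbf t(\mathbf j))\le nd+\ell.
$$

Let $\Pi:=\sum_{\mathbf j}\Pi_{\mathbf j,\mathbf t(\mathbf j)}$. By (2),

$$
\Pi_{\mathbf j,\mathbf t}\,\rho^a\,\Pi_{\mathbf j,\mathbf t}
=W(\mathbf t|\mathbf j)\sum_{\mathbf x}\langle\mathbf j,\mathbf x|\theta^a|\mathbf j,\mathbf x\rangle\otimes\big|\mathbf j+\mathbf t,\mathbf x^{(\mathbf j,\mathbf t)}\big\rangle\big\langle\mathbf j+\mathbf t,\mathbf x^{(\mathbf j,\mathbf t)}\big|
\ \le\ W(\mathbf t|\mathbf j)\;\omega_{\mathsf R}\otimes\Pi_{\mathbf j,\mathbf t}.
\tag{8}
$$

Take the trace of the equality in (8), sum over $\mathbf j$ with $\mathbf t=\mathbf t(\mathbf j)$, and use (3). This gives

$$
u:=\frac1M\sum_a\operatorname{Tr}[\Pi\rho^a]\ge2^{-n(1+\lambda d)-\lambda\ell}.
$$

The inequality in (8), together with (F2) and (3), gives

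$$
\Pi\rho^a\Pi\le(K+1)^n2^{-n\lambda d}\,\omega_{\mathsf R}\otimes\Pi,
\qquad
\operatorname{Tr}\Pi\le(K+1)^n2^{n(\ell-d)}.
$$

Since $\sum_a\Lambda_a=\mathbf 1$ and $M\ge2^{nR}$,

$$
v:=\frac1M\sum_a\operatorname{Tr}[\Lambda_a\Pi\rho^a\Pi]\le(K+1)^{2n}\,2^{n(\Delta-(1+\lambda)d)}.
$$

By the choice of $d$, it follows that $v/u^2\le2^{2\lambda\ell-2n}$.

The Cauchy–Schwarz inequality gives $|\operatorname{Tr}[T\rho\Pi]|^2\le\operatorname{Tr}[T\rho]\operatorname{Tr}[T\Pi\rho\Pi]$ for $T\ge0$. Apply it with $T=\mathbf 1-\Lambda_a$ and with $T=\Lambda_a$, and average over $a$, using Cauchy–Schwarz once more. We obtain

$$
u\le\sqrt{\varepsilon u}+\sqrt v.
$$

For $n\ge\lambda\ell+1$ we have $\sqrt v\le u/2$, and hence $\varepsilon\ge u/4$. The exponent is therefore at most $1+\lambda d=\mu(\Delta+2c)+1$. ∎

*Proof of Theorem 1.1.* Choose $K$ and $r$ so large that $s_0<1$ and

$$
\frac{(1-\lambda^K)\mu}{s_0}>\frac{1-\eta}{1-\lambda}.
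$$

This is possible because $s_0\to\lambda$ and $\mu/\lambda=1/(1-\lambda)$. Let

$$
\mathcal I:=\big[\ell-N/3,\ \ell-\sqrt N\,\big].
$$

For large $N$, the hypotheses of Corollary 2.3 and of Theorems 3.1 and 4.1 hold throughout $\mathcal I$, and $\lambda\Delta>1$ there. Hence every $R\in\mathcal I$ is above the critical rate, and

$$
\frac{(1-\lambda^K)\mu\Delta-c-2\mu}{s_0(\Delta+c)}
\le\frac{E_{\rm UA}(R)}{E_{\rm sp}(R)}
\le\frac{E_{\rm EA}(R)}{E_{\rm sp}(R)}
\le\frac{\mu(\Delta+2c)+1}{\lambda\Delta-1}.
$$

The constants $c$, $\mu$ and $s_0$ do not depend on $N$, while $\Delta\ge\sqrt N$. As $N\to\infty$, the outer expressions tend to $(1-\lambda^K)\mu/s_0$ and $1/(1-\lambda)$, uniformly on $\mathcal I$. Taking $N$ large completes the proof. ∎

For an explicit instance, take $(\lambda,K,r,N)=(\frac12,2,6,600)$ and $R=\ell-200$. Then $s_0=\frac23$ and $c=\log12$. Corollary 2.3 gives $E_{\rm r}(R)=E_{\rm sp}(R)<136$, whereas Theorem 3.1 gives $E_{\rm UA}(R)>144$.

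**Remark 4.2** (Quantum communication). Teleportation turns a code for $M$ classical messages into an entanglement-assisted quantum code of dimension $\lfloor\sqrt M\rfloor$. If the best $\lfloor\sqrt M\rfloor^2$ messages are used, the entanglement infidelity is at most the original average error. The exponent at quantum rate $R/2$ is thus at least $E_{\rm UA}(R)$. On the channels of Theorem 1.1 with $\lambda=\frac12$, this nearly doubles the exponent $E_{\rm r}(R)$ of [CL25, §8].

**Remark 4.3** (Fixed blocks do not suffice). Fix a block size $k$ and a finite set of states on $\mathsf A^k$, and allow only tensor products of these states as codewords. This defines a classical-quantum channel whose Gallager function is at most $kE_0(s)$.

Dalai's theorem [Dal13, Theorem 5] bounds the error exponent of such a channel by its sphere-packing exponent at any strictly smaller positive rate. The function $E_{\rm sp}$ is convex and finite on $\mathcal I$, hence continuous in its interior. At interior rates, the exponent of these codes per use of $\mathscr N$ is therefore at most $E_{\rm sp}(R)$, for every $k$.

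When $\eta<\lambda$, the supremum over all such block codes thus stays strictly below $E_{\rm UA}(R)$. This differs from the classical capacity of a quantum channel, which such block codes always approach.

## 5. Non-Signaling-Assisted Communication

The restriction $\lambda\le\frac12$ entered the code only through the range $s\le1$ in (F3). Non-signaling assistance removes it.

As in [OTB26], Alice and Bob share a box that permits no signaling in either direction, and they have one noiseless bit in addition to the $n$ channel uses. Alice's side of the box takes the message and produces the channel input and the bit. Bob's side takes the channel output and the bit and produces an estimate.

**Theorem 5.1.** *For every ladder channel and every rate $0<R<\ell$,*

$$
E_{\rm NS}(R)\ge(1-\lambda^K)\,\mu\Delta-c-2\mu.
$$

*Proof.* We keep the encoding of Section 3 and first construct a test for each data string.

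Inside the subspace with recorded levels $\mathbf m$, let $F_{\mathbf m}$ project onto the eigenvalues of $\tau_{\mathbf m}$ that are at most $1/(2M)$. Put $f_{\mathbf m}:=\operatorname{Tr}[F_{\mathbf m}\tau_{\mathbf m}]$, so that

$$
1-f_{\mathbf m}\le(2M)^\mu\operatorname{Tr}\big[\tau_{\mathbf m}^{1+\mu}\big].
$$

Shifts of the data permute the vectors $\psi_{\mathbf m,\mathbf x}$ transitively and commute with $\tau_{\mathbf m}$. Hence $\langle\psi_{\mathbf m,\mathbf x}|F_{\mathbf m}|\psi_{\mathbf m,\mathbf x}\rangle=f_{\mathbf m}$ for every $\mathbf x$. It follows that

$$
T_{\mathbf x}:=\sum_{\mathbf m:\,f_{\mathbf m}\ge1/2}f_{\mathbf m}^{-1}\,F_{\mathbf m}|\psi_{\mathbf m,\mathbf x}\rangle\langle\psi_{\mathbf m,\mathbf x}|F_{\mathbf m}
$$

is a projection, and $\bar T:=\mathbb E_{\mathbf x}T_{\mathbf x}\le\mathbf 1/M$. Given $\mathbf m$, the test $T_{\mathbf x}$ rejects the output for $\mathbf x$ with probability at most $2(1-f_{\mathbf m})$.

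We now turn the tests into a box, using the activation argument of [OTB26]. On message $a$, the box draws $\mathbf x$ and a bit $b$ uniformly and gives Alice $|\Xi\rangle|\mathbf x\rangle$ and $b$. On Bob's side it receives $\mathsf B^n$ and a bit $b'$.

- If $b'=b$, it applies the test $T_{\mathbf x}$.
- If $b'\ne b$, it applies the test $\frac2M\mathbf 1-\bar T$, which lies between $0$ and $\mathbf 1$ because $M\ge2$.

If the test accepts, the box outputs $a$. Otherwise it outputs a uniformly random other message.

Alice's output does not depend on Bob's input. Averaged over $(\mathbf x,b)$, the accepting operator is $\frac12\bar T+\frac12(\frac2M\mathbf 1-\bar T)=\mathbf 1/M$, so Bob's output alone is uniform for every $a$. The box is therefore non-signaling.

In the protocol $b'=b$, so the error probability is at most

$$
\sum_{\max\mathbf m=K+1}\bar P(\mathbf m)+2(2M)^\mu\sum_{\max\mathbf m\le K}\bar P(\mathbf m)\operatorname{Tr}\big[\tau_{\mathbf m}^{1+\mu}\big].
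$$

Since $M\le2^{nR+1}$, Lemma 3.2 completes the proof. ∎

*Proof of Theorem 1.2.* Choose $\lambda<1$ with $1/(1-\lambda)>\Gamma$. Then choose $K$ and $r$ so that $s_0<1$ and $(1-\lambda^K)\mu/s_0>\Gamma$. For large $N$, Corollary 2.3 and Theorem 5.1 give the claim on $[\ell-N/3,\ \ell-\sqrt N]$, as in the proof of Theorem 1.1. ∎

## 6. Conclusions

The exponents that Cheng and Liu established for fully quantum channels are not optimal in general, even after regularization and above the critical rate. On ladder channels they can be improved by a factor arbitrarily close to two without any assistance. Entanglement does not raise this factor on those channels and rates, while activated non-signaling assistance makes it unbounded within the family. The sphere-packing bound, in its regularized Petz–Rényi form, therefore does not extend from classical-quantum channels to quantum channels.

Our examples have large dimension. Their rate intervals are short compared with the capacity and do not reach it. We have not determined whether a gap persists arbitrarily close to the capacity of a fixed channel. Nor have we shown that two is the largest possible ratio $E_{\rm EA}/E_{\rm r}$ above the critical rate over all channels; Theorem 4.1 concerns ladder channels only.
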